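# The Query Complexity of Verifying Ex Interim Equilibrium in Two-Bidder Auctions with Bi-Lipschitz Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Pieroth and Sandholm (2024) certify approximate equilibria of auctions by checking a grid of types and bids, assuming bounded prior densities and bi-Lipschitz strategies. We ask how much of this checking is necessary. We study discriminatory, uniform-price, and first-price combinatorial auctions with two bidders, whose $m$-dimensional private values are independent and uniform on cubes. The strategies are $L$-bi-Lipschitz in the Euclidean norm and are accessible through queries or sample bids. For every fixed $L>1$, the worst-case cost of *ex interim* verification is $\exp(\Theta(m^2))$ as $m\to\infty$. For fixed $L\ge2$ it is $L^{\Theta(m^2)}$, with absolute constants in the exponent. The lower bound uses cubes of inverse-polynomial side length and holds for every randomized adaptive verifier.

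The cause is that a smooth, nearly truthful, nearly isometric strategy can place one bid in a window of width $e^{-\Omega(m)}$ with overwhelming probability. As a result, the size of Pieroth and Sandholm's combinatorial grid is optimal up to a constant in the exponent, and their inverse-polynomial dispersion radius for multi-unit auctions is incorrect. With interdependent values, a grid of that width can miss a constant *ex ante* gain.

## 1 Introduction

Equilibria of multi-item auctions are rarely known in closed form. Candidate strategies come from numerical solvers, trained networks, or observed behavior, and one must check whether any bidder could gain much by deviating. An *ex interim* check covers every type of every bidder. An *ex ante* check only bounds the average gain.

Pieroth and Sandholm (2024), henceforth PS, develop a general method for both checks. They estimate utilities from samples and search a finite grid. Auction utilities jump when a bid crosses an opponent's bid, so the grid must be fine enough that little of the opponents' bid distribution falls between neighboring grid points. To control that distribution, PS assume bounded prior densities and bi-Lipschitz strategies.

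Their results treat the dimension $m$ of the bid in two very different ways. For combinatorial auctions, the grid width is exponentially small in $m$. For multi-unit auctions, it is inverse polynomial. The exponential factor comes from a determinant bound on the joint density of the bid vector, and it looks wasteful. Jumps in utility depend only on one-dimensional projections of the bid, and an $L$-bi-Lipschitz map compresses no direction by more than $L$.

We show that the exponential factor is necessary in both settings, and that no black-box *ex interim* verifier can avoid its cost.

### 1.1 Contributions

All results concern two bidders in a discriminatory, uniform-price, or first-price combinatorial auction. The lower bounds hold for each fixed Euclidean bi-Lipschitz constant $L>1$ and all sufficiently large $m$.

First, we determine the cost of *ex interim* verification for independent private values that are uniform on cubes. In the worst case, $\exp(\Theta(m^2))$ strategy queries or sample bids are necessary and sufficient (Theorems 5.2 and 5.3). The lower bound holds even if the verifier knows both priors and one of the strategies. It applies to separating a loss of at most $\eta$ from a loss of at least $1-\eta$, where each unit or bundle is worth at most one. For a combinatorial auction with $l$ items, the cost is $\exp(\Theta(4^l))$.

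This exceeds the usual curse of dimensionality, since a grid of inverse-polynomial width has only $\exp(O(m\log m))$ points. The condition $L>1$ cannot be dropped. At $L=1$, a strategy is affine and is determined by $m+1$ queries.

Second, we show that coarse grids also fail *ex ante* (Theorem 6.1). Take any fixed set of deviations with subexponentially many price levels. With interdependent values, there is an instance in which these deviations gain almost nothing, while another bid gains almost $1/4$. The total variation term in the bound of PS is zero on this instance.

Third, our examples contradict the discriminatory and uniform-price dispersion guarantees in Table 1 of PS (Section 7). Their single-item results and their sampling bounds are unaffected.

**Key challenges** The lower bounds need almost all of a bidder's types to submit almost the same bid in one coordinate. An exponentially large density on an exponentially unlikely set would not affect utilities. Compressing one coordinate directly gains only a factor of $L$.

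We instead rotate that coordinate repeatedly into an oscillating function of the others. Each rotation gains a constant factor, and we perform $\Omega(m)$ of them. The first difficulty is to keep their distortions from accumulating, which random orientations achieve at most types. The second is that the strategy must be bi-Lipschitz at all types. We switch the rotations off near exceptional types, in such a way that each type is affected by the switch at most once.

## 2 Related research

**Sampling-based verification** Balcan, Sandholm, and Vitercik (2019) estimate the gain from deviating from truthful bidding. They control the grid error through dispersion, a notion due to Balcan, Dick, and Vitercik (2018). Opponents bid their values in that work, so our construction does not bear on it. PS extend the approach to strategic bidding and interdependent priors, and theirs is the closest work to ours. They do not prove lower bounds.

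**Verification of modified strategies** Bosshard, Bünz, Lubin, and Seuken (2020) replace a candidate by a piecewise constant strategy and bound the loss of the replacement. Our lower bound concerns the given strategy, which is the object that PS certify.

**Lower bounds** Fu and Lin (2020) show that learning the utilities of all monotone profiles in an $n$-bidder single-item first-price auction takes $\tilde\Theta(n/\varepsilon^2)$ samples. Their difficulty is the unknown prior, whereas ours persists when the prior is known. The last step of our lower bound hides a bump in one of many locations, a standard argument in black-box optimization (Nemirovski and Yudin, 1983). The work lies in making an exponentially small bump cause a constant loss.

**Geometry of bi-Lipschitz maps** PS take their determinant bound from Verine, Negrevergne, Chevaleyre, and Rossi (2022), who use it to limit the expressivity of normalizing flows. Our Lemma 4.2 is a volume argument of the same kind. Our construction borrows two classical ideas. Oscillations at successively finer scales go back to Nash (1954). Turning off a rotation along a logarithmic spiral goes back to John (1961), and Mahabadi, Makarychev, Makarychev, and Razenshteyn (2018) use it for bi-Lipschitz extension.

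## 3 Preliminaries

### 3.1 The model

There are two risk-neutral bidders with quasilinear utilities. Valuations and bids lie in a set $\mathcal A\subseteq[0,1]^m$.

In the *multi-unit* auctions, $m$ identical units are sold, and $\mathcal A$ consists of the nonincreasing vectors of marginal values. The $m$ highest bids win. In the *discriminatory* auction, a bidder pays its winning bids. In the *uniform-price* auction, each unit costs the highest losing bid.

In the *first-price combinatorial* auction, there are $l$ items, $m=2^l-1$, and $\mathcal A=[0,1]^m$ is indexed by the nonempty bundles. The empty bundle has value and bid zero. Bidder 1 receives a bundle $S$ maximizing $b_1[S]+b_2[S^c]$, bidder 2 receives $S^c$, and both pay their bids.

Ties are broken by any fixed rule. Utilities lie in $[-m,m]$, and in $[-1,1]$ for the combinatorial auction.

Under independent private values, let $\hat u_i(\theta_i,b_i)$ be bidder $i$'s expected utility when it has type $\theta_i$ and bids $b_i$ against the strategy $\beta_{-i}$. The *ex interim loss* of the profile $\beta$ is
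$$
\hat\ell(\beta)=\max_i\ \sup_{\theta_i\in\Theta_i}\ \sup_{b_i\in\mathcal A}\ \big[\hat u_i(\theta_i,b_i)-\hat u_i(\theta_i,\beta_i(\theta_i))\big],
$$
where $\Theta_i$ is the support of bidder $i$'s prior. A bidder's *ex ante loss* is its largest expected gain from switching to another strategy.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A map $f$ is *$L$-bi-Lipschitz* if $|x-y|/L\le|f(x)-f(y)|\le L|x-y|$ for all $x,y$.

**Definition 3.1.** An instance is *$L$-regular* if values are private and independent, each $\theta_i$ is uniform on a translate $\Theta_i\subseteq\mathcal A$ of $[-a,a]^m$ for some $a>0$, and each $\beta_i:\Theta_i\to\mathcal A$ is continuously differentiable and $L$-bi-Lipschitz.

A *verifier* knows the auction, the priors, and $L$. It may query $\beta_i(\theta_i)$ at adaptively and randomly chosen types, and its computation is unrestricted. A sampled profile of types and bids can be simulated with two queries, so query lower bounds also apply to sample bids.

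### 3.2 Concentration bounds

Throughout, $C$ denotes an absolute constant whose value may change between occurrences. We use three standard facts (Vershynin, 2018, Chapters 2, 4, and 5).

- **(F1)** If $S$ is $k^{-1/2}$ times a sum of $k$ independent centered variables bounded by $3$, then $\mathbb E e^{S^2/C}\le2$.
- **(F2)** If $f$ is $K$-Lipschitz on the unit sphere of $\mathbb R^k$, then under the uniform measure $\mathbb E e^{t(f-\mathbb Ef)}\le e^{Ct^2K^2/k}$ for all real $t$.
- **(F3)** There is a set of at most $9^m$ unit vectors $v\in\mathbb R^m$ such that $\|A\|\le2\max_v|v^\top Av|$ for every symmetric matrix $A$.

## 4 Concentration of bids under bi-Lipschitz strategies

Bounded marginal densities alone do not keep bids apart.

**Example 4.1.** Let the values for two units be uniform on a short segment in the interior of $\mathcal A$ that is parallel to neither axis. Both marginals have bounded densities. A rotation about the midpoint makes the segment parallel to an axis, and hence makes one bid constant.

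This example could be blamed on its singular prior. Under a uniform prior on a cube, volume limits how much bids can concentrate.

**Lemma 4.2.** *Let $m\ge2$, let $\theta$ be uniform on a cube of side $2a$ in $\mathbb R^m$, and let $\beta$ be an $L$-bi-Lipschitz map from the cube to $\mathbb R^m$. For every unit vector $u$, the density of $\langle u,\beta(\theta)\rangle$ is at most $(3L^2)^m/a$.*

*Proof.* Since $\beta^{-1}$ is $L$-Lipschitz, $\beta(\theta)$ has density at most $(L/2a)^m$. It is supported in a ball of radius $La\sqrt m$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so every hyperplane section of our ball has volume at most $2(5La)^{m-1}$. Multiplying the two bounds proves the claim. ∎

The next theorem shows that the order of this exponent is attained, for almost all of the probability mass and for any prior.

**Theorem 4.3.** *For every $L>1$ there is $c_L>0$ such that the following holds for all sufficiently large $m$. For every Borel probability measure $\mu$ on $[-1,1]\times\mathbb R^{m-1}$, there is a smooth $L$-bi-Lipschitz diffeomorphism $\Phi$ of $\mathbb R^m$ whose first coordinate satisfies*
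$$
\mu\big(|\Phi_1|\le e^{-c_Lm}\big)\ge1-e^{-m^{1/6}}.
$$
*The map $\Phi$ moves no point by more than $\sqrt m$, and it fixes all points farther than $\sqrt m$ from the support of $\mu$. For $L\ge2$, one can take $c_L\ge c\log L$ with an absolute constant $c>0$.*

*Proof sketch.* Write points as $(z,x)\in\mathbb R\times\mathbb R^k$ with $k=m-1$, and let $\psi(x)=\sqrt{2/k}\sum_i\sin x_i$. At a typical $x$, the value of $\psi$ is of constant order and its gradient has length close to one. Its Hessian has norm $O(k^{-1/2})$ everywhere.

The flow $\dot z=-\psi(x)$, $\dot x=z\nabla\psi(x)$ is therefore locally close to a rotation. After time $\pi/2$, it has replaced $z$ by roughly $-\psi(x)$. If $|z|$ was a large constant, it has shrunk by a large factor.

We repeat this at $\Omega(m)$ geometrically decreasing scales, with independent random rotations and shifts of $x$. For most points, the product of the derivatives remains close to an isometry. Each step is then confined to a neighborhood of those points. The neighborhoods shrink so quickly that any trajectory meets the transition region of at most one step. The full proof is in Appendices A and B.

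## 5 Verifying equilibrium under independent priors

### 5.1 An auction decided by one pair of bids

We use one construction for all three auctions. Fix $L>1$ and $\eta\in(0,1/4]$, and set
$$
\lambda=\frac{\eta}{4m},\qquad a=\frac{\lambda}{40m^2},\qquad w=e^{-c_Lm},\qquad \sigma=e^{-m^{1/6}}.
$$
Take $m$ large enough that Theorem 4.3 applies and $\sigma\le\eta/4$.

Given a price level $P\in[0,3/4]$, put $P^*=P+\lambda/2$ and define reference bids $\bar b_1,\bar b_2$ as follows.

- In the multi-unit auctions, $\bar b_1[j]=P^*+\lambda(m-j)/(4m)$ and $\bar b_2[j]=P^*-\lambda(j-1)/(4m)$. The *pivotal* coordinates are bidder 1's last and bidder 2's first.
- In the combinatorial auction, $\bar b_i[S]=\lambda|S|/(4l)$ for proper bundles $S$. The grand bundle is *pivotal* and has bid $P^*$.

Both pivotal reference bids equal $P^*$. Let $\mathbf e$ be the unit vector in bidder 1's pivotal coordinate. Let $\mathbf h$ be the all-ones vector in the multi-unit auctions, and let $\mathbf h=\mathbf e$ in the combinatorial auction. Call a bid of bidder $i$ *nearby* if each coordinate is within $\lambda/(10m)$ of $\bar b_i$.

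**Lemma 5.1.** *Nearby bids belong to $\mathcal A$ and have the following properties.*

1. *If both bids are nearby, bidder 1 wins everything when its pivotal bid is higher. When it is lower, bidder 1 wins $m-1$ units in the multi-unit auctions and nothing in the combinatorial auction. Each unit or bundle costs at most $P+\lambda$.*
2. *Against a nearby bid, any bid pays at least $P$ for each unit or nonempty bundle that it wins.*

*Proof.* In the multi-unit auctions, consecutive reference bids differ by $\lambda/(4m)$, which is more than twice the allowed perturbation. Thus nearby bids are decreasing, lie in $[P,P+\lambda]^m$, and are ordered like the reference bids except for the pivotal pair. This gives the first property. A bidder that wins a unit leaves its opponent with a losing bid of at least $P$, which gives the second.

In the combinatorial auction, nearby bids lie in $[0,P+\lambda]^m$. Every split has total bid at most $\lambda/4+\lambda/(5m)$, which is less than either pivotal bid. Moreover, a nearby bid on the grand bundle exceeds the same bidder's bid on any other bundle by at least $P$. Its opponent must bid at least this difference to win anything. ∎

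Apply Theorem 4.3 to the uniform measure on $[-1,1]^m$, with bidder 2's pivotal coordinate as the first coordinate. Define
$$
\Theta_2=\bar b_2+[-a,a]^m,\qquad \beta_2(\theta)=\bar b_2+a\,\Phi\big((\theta-\bar b_2)/a\big).\tag{1}
$$
This strategy is $L$-bi-Lipschitz and within $a\sqrt m$ of truthful bidding, so its bids are nearby. The same formula fixes every point that is not nearby. It therefore also defines an $L$-bi-Lipschitz map of all of $\mathcal A$ onto itself.

Call $[P^*-aw,P^*+aw]$ the *window*, and let $\mathcal E$ be the event that bidder 2's pivotal bid lies in it. Under the uniform prior on $\Theta_2$, we have $\Pr(\mathcal E)\ge1-\sigma$.

### 5.2 A lower bound for every verifier

**Theorem 5.2.** *Fix $L>1$, $\eta\in(0,1/4]$, and one of the three auctions. Suppose that on $L$-regular instances a verifier accepts with probability at least $2/3$ when $\hat\ell(\beta)\le\eta$, and rejects with probability at least $2/3$ when $\hat\ell(\beta)\ge1-\eta$. For all sufficiently large $m$, it makes at least $\exp(c_Lm^2/2)$ queries in the worst case. This holds for fixed priors with $a=\eta/(160m^3)$, even if $\beta_2$ is known.*

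*Proof.* Take $P=0$ and define bidder 2 by (1). For bidder 1, let
$$
\Theta_1=\bar b_1+(1-\lambda)\mathbf h+[-a,a]^m,\qquad
\beta_1(\theta)=\theta-(1-\lambda)\mathbf h+a(1+2w)\mathbf e.
$$
Its bids are nearby. Its pivotal bid is at least $P^*+2aw$, with equality on the face of $\Theta_1$ where the pivotal value is smallest.

This profile has loss at most $\eta$. Bidder 2's total value and total payment are each at most $m\lambda$, so its loss is at most $2m\lambda$. Let $V(\theta)$ be bidder 1's value for winning everything, which bounds its utility from any bid. It wins everything on $\mathcal E$ and otherwise forgoes value at most one. Hence
$$
\hat u_1(\theta,\beta_1(\theta))\ge V(\theta)-\sigma-m\lambda\ge V(\theta)-\eta.\tag{2}
$$

We now perturb $\beta_1$. Put $K=8L/(L-1)$. The face above contains a set $\mathcal Y$ of at least $(Kw)^{-(m-1)}$ points at mutual distance at least $2Kaw$. Let $\nu:\mathbb R^m\to[0,1]$ be smooth and $2$-Lipschitz, equal to one at the origin, and zero outside the open unit ball. For $y\in\mathcal Y$, define
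$$
\beta_1^y(\theta)=\beta_1(\theta)-4aw\,\nu\Big(\frac{\theta-y}{Kaw}\Big)\mathbf e.
$$
The perturbation has Lipschitz constant at most $8/K=1-1/L$, and $\beta_1$ is a translation. Thus $\beta_1^y$ is $L$-bi-Lipschitz. Its bids are within $8a$ of $\bar b_1$ in each coordinate, so they are nearby.

Under $\beta_1^y$, type $y$ has pivotal bid $P^*-2aw$. On $\mathcal E$, it therefore forgoes value at least $1-\lambda$, and its expected utility is at most $V(y)-(1-\sigma)(1-\lambda)$. By the first inequality in (2), switching to $\beta_1(y)$ gains at least
$$
1-2\sigma-(m+1)\lambda\ge1-\eta.
$$

Run a verifier with at most $q$ queries on $(\beta_1,\beta_2)$. The perturbations are supported on disjoint balls, so for some $y$ the corresponding ball is queried with probability at most $q/|\mathcal Y|$. Unless that ball is queried, the run on $(\beta_1^y,\beta_2)$ with the same randomness is identical. The two acceptance probabilities differ by at least $1/3$, and so
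$$
q\ge\tfrac13(Kw)^{-(m-1)}=\exp\big((1-o(1))c_Lm^2\big).\qquad∎
$$

### 5.3 A matching upper bound via grid search

**Theorem 5.3.** *Let $m\ge2$, $L\ge1$, and $\varepsilon\in(0,1)$. In each of the three auctions, the ex interim loss of an $L$-regular instance can be estimated within $\varepsilon$ from*
$$
\exp\big(O(m^2\log(2L)+m\log(1/\varepsilon))\big)
$$
*nonadaptive queries. A number of sampled profiles of the same form suffices with probability at least $2/3$.*

*Proof.* Put $\Lambda=(3L^2)^m$ and $s=\varepsilon/(26m^3L\Lambda)$. Divide each $\Theta_i$ into $M=\lceil2\sqrt m/s\rceil^m$ equal subcubes, each of diameter at most $as$. Obtain the bid of one type in each subcube. This takes $2M$ queries. By a union bound, $\lceil M\log(6M)\rceil$ sampled profiles also suffice with probability at least $2/3$.

Extend these bids to strategies $\tilde\beta_i$ that are constant on subcubes. Then $|\tilde\beta_i-\beta_i|\le t$ everywhere, where $t=Las$. The verifier outputs $\hat\ell(\tilde\beta)$.

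Away from ties, the allocation is determined by the signs of at most $m^2$ linear forms in $(b_1,b_2)$. In the multi-unit auctions, these are $b_1[j]-b_2[m+1-j]$. In the combinatorial auction, they are the differences between the total bids of two allocations. Each form's coefficient vector on either bidder has norm in $[1,\sqrt2]$.

Fix a type and a bid of bidder $i$. By Lemma 4.2, the probability that some form has absolute value at most $3t$ is at most $6m^2t\Lambda/a$. Outside this event, moving both bids by at most $t$ preserves the allocation and changes the payment by at most $mt$. Such a move therefore changes the expected utility by at most
$$
mt+12m^3t\Lambda/a\le13m^3L\Lambda s=\varepsilon/2.
$$
Applying this to the prescribed bid and to each deviation gives $|\hat\ell(\tilde\beta)-\hat\ell(\beta)|\le\varepsilon$. ∎

With $\varepsilon=1/5$, this solves the problem in Theorem 5.2. The query complexity is thus $\exp(\Theta(m^2))$ for fixed $L>1$. For fixed $L\ge2$ and large $m$, it lies between $L^{cm^2}$ and $L^{Cm^2}$ for absolute constants $c,C>0$.

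## 6 Limits of grid search under interdependent priors

Following PS, let bidder $i$ now bid as a function of an observation $o_i$, which may differ from its valuation $\theta_i$. Their *ex ante* bound contains a total variation term that measures how the law of $(\theta_i,o_{-i})$ changes with $o_i$. A coarse grid can fail even when this law does not change at all.

**Theorem 6.1.** *Fix $L>1$, $\eta\in(0,1/8)$, and one of the three auctions, and let $m$ be sufficiently large. Let $\mathcal G\subseteq\mathcal A$ be a set of bids with fewer than $e^{c_Lm}$ distinct values in bidder 1's pivotal coordinate. There is an instance with the following properties.*

1. *The observations are independent and uniform on cubes of side $2a=\eta/(80m^3)$, and the strategies are smooth and $L$-bi-Lipschitz.*
2. *For each $i$, the pair $(\theta_i,o_{-i})$ is independent of $o_i$.*
3. *No strategy with bids in $\mathcal G$ gains either bidder more than $\eta$.*
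4. *Bidder 1's ex ante loss is at least $1/4-\eta$.*

*Proof.* Choose $P\in[1/2,1/2+\lambda]$ so that the window contains none of the pivotal values in $\mathcal G$. This is possible because the excluded choices have total length less than $2a<\lambda$.

Let bidder 2's observation and strategy be given by (1), and let its valuation be the constant $\bar b_2$. Bidder 1 observes an independent uniform point of $\bar b_1+2a\mathbf e+[-a,a]^m$ and bids that point. Its bids are nearby, and its pivotal bids lie above the window.

Bidder 2's pivotal bid has a density, and it has a median in the window. Let $Y$ indicate that it falls below this median, so that $\mathbb EY=1/2$. Bidder 1's valuation is $\mathbf h$ with the pivotal coordinate replaced by $Y$. The first two properties follow.

By Lemma 5.1, bidder 2 cannot obtain utility above $m\lambda$, and its current utility is at least $-\lambda$. Its loss is therefore at most $\eta$.

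Let $U=(m-1)/2$ in the multi-unit auctions and $U=0$ in the combinatorial auction. Consider any bid of bidder 1 whose pivotal coordinate is outside the window, and let $U+Z$ be its realized utility. Every unit or nonempty bundle costs at least $1/2$, so $Z\le\max\{0,Y-1/2\}$ always. On $\mathcal E$, there are two cases.

- If the pivotal bid is below the window, bidder 1 does not win everything, and $Z\le0$.
- If it is above the window, bidder 1 wins all units or some nonempty bundle, and $Z\le Y-1/2$.

In both cases, $\mathbb EZ\le\sigma/2$. This bound covers the bids in $\mathcal G$ and the prescribed bids.

A prescribed bid wins everything on $\mathcal E$ and pays at most $1/2+2\lambda$ per unit or bundle. Its expected utility is at least $U-2m\lambda-\sigma/2$. Thus bids in $\mathcal G$ gain at most $2m\lambda+\sigma\le\eta$.

Finally, let bidder 1 submit $\bar b_1$ with the pivotal coordinate replaced by the median. Almost surely, it wins everything exactly when $Y=1$. Its expected utility is at least $U+1/4-2m\lambda$, which is a gain of at least $1/4-\eta$. ∎

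## 7 Consequences for dispersion in three mechanisms

A collection of piecewise Lipschitz functions is *$(r,v)$-dispersed* if every $\ell_1$-ball of radius $r$ meets more than one piece for at most $v$ of the functions. PS use $r$ as their grid width and incur an error of order $v/N$, times the range of the utilities, from $N$ samples.

**Corollary 7.1.** *In the construction of Section 5.1 with $P=0$, give bidder 1 the valuation $\mathbf h$ and sample $N$ bids of bidder 2. With probability at least $1-N\sigma$, the resulting utility functions of bidder 1's bid are not $(2aw,N-1)$-dispersed.*

*Proof.* With this probability, every sample lies in $\mathcal E$. Each utility function then jumps by at least $1-\lambda$ along the segment $\{\bar b_1+t\mathbf e:|t|\le2aw\}$. ∎

Table 1 compares this with the guarantees of PS, in which $\kappa$ bounds the marginal prior densities of one or two coordinates. In our examples, $\kappa$ is polynomial in $m$.

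**Table 1.** Dispersion radii for two bidders, fixed $L>1$, and $N$ polynomial in $m$.

| Mechanism | Order of the radius in PS | Radius at which dispersion can fail |
|---|---|---|
| Discriminatory | $1/(\kappa L\sqrt N)$ | $e^{-c_Lm}$ |
| Uniform-price | $1/(\kappa L\sqrt N)$ | $e^{-c_Lm}$ |
| First-price combinatorial | $1/(\kappa L^{2^{l+1}}\sqrt N)$ | $e^{-c_L(2^l-1)}$ |

For the multi-unit auctions, PS assert $v=\tilde O(m^2\sqrt N)$ at the stated radius. With $N=m^8$, that radius is inverse polynomial and $v=o(N)$, which contradicts Corollary 7.1. Measuring Lipschitz constants in $\ell_1$ or $\ell_\infty$ changes them by at most a factor of $\sqrt m$, so the contradiction does not depend on that choice.

The step that fails is in their Appendices B.3 and B.4. There, each bid coordinate is taken to have density at most $\kappa L$, although their Theorem 4.4 only bounds the joint density.

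The error affects the resulting certificate. Apply Theorem 6.1 to a product grid of the stated width, again with $N=m^8$. By Hoeffding's inequality and a union bound over the grid, the empirical gain is at most $\eta+o(1)$ with high probability. With the asserted dispersion, the error terms in their Theorem 6.8 are $o(1)$, even after multiplication by the utility range. The method would certify a loss of $\eta+o(1)$, while the true loss is at least $1/4-\eta$.

For the combinatorial auction, the radius of PS leads to a grid of $L^{O(4^l)}$ types. Theorem 5.2 shows that any black-box verifier for $L$-regular instances needs that many queries, up to the constant in the exponent.

## 8 Conclusions and future research

For two bidders with uniform priors on cubes and a fixed bi-Lipschitz constant $L>1$, black-box *ex interim* verification costs $\exp(\Theta(m^2))$ in all three auctions. Requiring strategies to be nearly isometric changes only the constant in the exponent.

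The lower bounds are asymptotic, and our constant $c_L$ is very small when $L$ is close to one. Its best value is open. The poorly bidding types in Theorem 5.2 lie near the boundary of the type space and have tiny probability. That theorem is therefore specific to guarantees that cover every type.

We do not impose monotonicity on strategies. In one dimension, it follows from the bi-Lipschitz condition, but in higher dimensions it is a separate requirement. It would be useful to know how much it lowers the cost of verification.

## Appendix A: Auxiliary lemmas

Let $k=m-1$ and $T=k^{1/8}$. Throughout the appendices, $k$ is sufficiently large in terms of the fixed parameters. Constants in $O(\cdot)$ are absolute.

### A.1 One rotation

For $x\in\mathbb R^k$, define
$$
\psi(x)=\sqrt{2/k}\,\sum_{i=1}^k\sin x_i,\qquad g=\nabla\psi,\qquad H=\nabla^2\psi.
$$
Direct differentiation gives $|g|\le\sqrt2$, $\operatorname{tr}H=-\psi$, and
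$$
\|g\|_\infty\le\sqrt{2/k},\qquad \|H\|\le\sqrt{2/k},\qquad
\|H(x)-H(x')\|\le\sqrt{2/k}\,\|x-x'\|_\infty.\tag{3}
$$
Consider the vector field
$$
W(z,x)=(-\psi(x),\,zg(x)),\qquad
DW=\begin{pmatrix}0&-g^\top\\ g&zH\end{pmatrix}.\tag{4}
$$
It has linear growth, so its flow exists for all time. Let $\varphi$ be the time-$\pi/2$ map. Along a trajectory, $\dot z=-\psi$ and $\dot\psi=z|g|^2$. Hence, for $0\le t\le\pi/2$,
$$
|z(t)|+|\psi(x(t))|\le e^\pi\big(|z(0)|+|\psi(x(0))|\big).\tag{5}
$$

We measure how atypical $x$ is by
$$
\rho(x)=1+|\psi(x)|+\sqrt k\,\big||g(x)|^2-1\big|+k\,|g(x)^\top H(x)g(x)|.
$$
The last three terms are the absolute values of $k^{-1/2}$ times the sums of $\sqrt2\sin x_i$, $\cos2x_i$, and $2\sqrt2\sin x_i\cos^2x_i$. These summands are centered when $x$ is uniform modulo $2\pi$. In that case, (F1) and convexity give
$$
\mathbb E e^{\rho(x)^2/C}\le2.\tag{6}
$$

**Lemma A.1.** *Let $p=(z,x)$ satisfy $r:=|z|+\rho(x)\le T$.*

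*(a) The first coordinate of $\varphi(p)$ has absolute value at most $\rho(x)$.*

*(b) The matrix $E=D\varphi(p)^\top D\varphi(p)-I$ satisfies*
$$
\|E\|\le Cr/\sqrt k,\qquad|\operatorname{tr}E|\le Cr^2,\qquad|E_{11}|\le Cr^2/k.
$$

*(c) If $|q-p|\le T$, then $\|D\varphi(q)-D\varphi(p)\|\le CT|q-p|/\sqrt k$.*

*Proof.* By (5), both $z(t)$ and $\psi(x(t))$ are $O(r)$. Hence $|x(t)-x|\le Cr$ and $\|x(t)-x\|_\infty\le Cr/\sqrt k$. By (3),
$$
|g(x(t))-g(x)|\le Cr/\sqrt k,\qquad\|H(x(t))-H(x)\|\le Cr/k.\tag{7}
$$

(a) By (7) and the definition of $\rho$, we have $|g(x(t))|^2=1+O(r/\sqrt k)$. Thus $\ddot z+z=O(r^2/\sqrt k)$. Variation of constants gives
$$
z(\pi/2)=\dot z(0)+O(r^2/\sqrt k)=-\psi(x)+O(k^{-1/4}).
$$
Its absolute value is at most $|\psi(x)|+1\le\rho(x)$.

(b) Let $v(t)=(v_1(t),\bar v(t))$ solve $\dot v=DW\,v$ along the trajectory. The off-diagonal blocks in (4) are antisymmetric, so
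$$
\frac{d}{dt}|v|^2=2z\,\bar v^\top H\bar v.\tag{8}
$$
It follows that $|v(t)|^2=(1+O(r/\sqrt k))|v(0)|^2$, which bounds $\|E\|$.

Liouville's formula gives $\log\det(I+E)=-2\int_0^{\pi/2}z\psi\,dt=O(r^2)$. Since $\|E\|\le1/2$, this differs from $\operatorname{tr}E$ by at most $m\|E\|^2=O(r^2)$.

For the last bound, start from $v(0)=(1,0)$. Integrating $\dot{\bar v}=v_1g+zH\bar v$ and using (7) gives $\bar v(t)=\alpha(t)g(x)+O(r/\sqrt k)$, where $\alpha(t)=\int_0^tv_1=O(1)$. Therefore
$$
\bar v(t)^\top H(x(t))\bar v(t)=\alpha(t)^2g(x)^\top H(x)g(x)+O(r/k)=O(r/k).
$$
Integrating (8) yields $E_{11}=O(r^2/k)$.

(c) The function $|z|+|\psi|$ is $2$-Lipschitz. By (5), both trajectories therefore stay in a slab $|z|\le CT$. On this convex set, $DW$ is bounded by $C$ and is $CT/\sqrt k$-Lipschitz. By Grönwall's inequality, the trajectories remain within $C|q-p|$ of each other. A second application, to their variational equations, proves the claim. ∎

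### A.2 Many random rotations

Fix $\delta\in(0,1/10]$ and $R\ge4$, and put $s_j=R^{1-j}$. For $j=1,\dots,J$, draw a uniformly random orthogonal $k\times k$ matrix $Q_j$ and a uniform $\omega_j\in[0,2\pi)^k$, all independently. Define
$$
A_j(z,x)=(z/s_j,\ Q_jx/s_j+\omega_j),\qquad\varphi_j=A_j^{-1}\circ\varphi\circ A_j.
$$
For a starting point $p=p_0$, write
$$
p_j=\varphi_j(p_{j-1}),\qquad(\zeta_j,\xi_j)=A_j(p_{j-1}),\qquad r_j=|\zeta_j|+\rho(\xi_j).
$$
Let $\Pi_j=D(\varphi_j\circ\dots\circ\varphi_1)(p)$ and $\Pi_0=I$. Call $p$ *good* if, for every $j\le J$,
$$
r_j\le T,\qquad\|\Pi_j\|\le e^{2\delta},\qquad\|\Pi_j^{-1}\|\le e^{2\delta}.
$$

**Lemma A.2.** *There is $\gamma=\gamma(\delta,R)\in(0,1)$ such that, with $J=\lfloor\gamma k\rfloor$, every fixed $p\in[-1,1]\times\mathbb R^k$ is good with probability at least $1-e^{-m^{1/5}}$.*

*Proof.* Given $Q_j$ and all earlier random choices, the shift $\omega_j$ makes $\xi_j$ uniform modulo $2\pi$. Thus the matrices $Q_j$ and the phases $\xi_j\bmod2\pi$ are mutually independent. By periodicity, $p$ and the phases determine all the $\zeta_j$ and all the matrices $M_j=D\varphi(\zeta_j,\xi_j)$.

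By (6) and Markov's inequality, the event
$$
\max_j\rho(\xi_j)\le\frac{T}{2R},\qquad\sum_j\rho(\xi_j)^2\le CJ\tag{9}
$$
fails with probability at most $2Je^{-T^2/(CR^2)}+e^{-J}$. Condition on phases satisfying (9). We have $|\zeta_1|\le1$. Inductively, $r_j\le T$, and Lemma A.1(a) gives $|\zeta_{j+1}|\le R\rho(\xi_j)\le T/2$. In particular,
$$
\sum_jr_j^2\le CR^2J.\tag{10}
$$

Under this conditioning, the $M_j$ are fixed and the $Q_j$ remain independent and uniform. Moreover, $\Pi_j=\bar Q_j^\top M_j\bar Q_j\Pi_{j-1}$, where $\bar Q_j=\operatorname{diag}(1,Q_j)$.

Fix a unit vector $v$ and let $X_j=\log(|\Pi_jv|^2/|\Pi_{j-1}v|^2)$. Condition also on $Q_1,\dots,Q_{j-1}$, and write $(u_1,\bar u)=\Pi_{j-1}v/|\Pi_{j-1}v|$. With $E=M_j^\top M_j-I$, the variable $X_j$ is distributed as $\log(1+f(\vartheta))$, where $\vartheta$ is uniform on the unit sphere of $\mathbb R^k$ and
$$
f(\vartheta)=(u_1,|\bar u|\vartheta)^\top E\,(u_1,|\bar u|\vartheta).
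$$
By Lemma A.1(b), both $|f|$ and the Lipschitz constant of $f$ are $O(r_j/\sqrt k)$, and
$$
\mathbb Ef=u_1^2E_{11}+|\bar u|^2\,\frac{\operatorname{tr}E-E_{11}}{k}=O(r_j^2/k).
$$
Since $|f|\le1/2$, we have $|\log(1+f)-f|\le f^2$. The function $\log(1+f)$ therefore satisfies the same bounds on its mean and Lipschitz constant. By (F2), the conditional expectation obeys
$$
\mathbb E e^{tX_j}\le\exp\big(Cr_j^2(|t|/k+t^2/k^2)\big).
$$

Take $t=\pm8k/\delta$ and iterate this inequality. By (10), for every $j\le J$,
$$
\mathbb E\exp\big(t\log|\Pi_jv|^2\big)\le\exp(CR^2\gamma k/\delta^2)\le e^k,
$$
provided that $\gamma$ is a sufficiently small multiple of $\delta^2/R^2$. Markov's inequality gives
$$
\Pr\big(\big|\log|\Pi_jv|^2\big|>\delta/2\big)\le2e^{-3k}.
$$

Take a union bound over $j$ and the vectors in (F3). Except with probability $2J9^me^{-3k}\le e^{-k/2}$, we have $\|\Pi_j^\top\Pi_j-I\|\le2\delta$ for all $j$. This implies the required bounds on $\Pi_j$ and its inverse. Since $T^2=k^{1/4}$, the total failure probability is at most $e^{-m^{1/5}}$ for large $k$. ∎

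## Appendix B: Proof of Theorem 4.3

Choose $\delta\in(0,1/10]$ with $e^{4\delta}\le L$. Let $C_1,C_2\ge1$ be sufficiently large absolute constants. Since $\int^\infty dt/t$ diverges, there are $B=B(\delta)$ and a smooth function $\chi_0:\mathbb R\to[0,1]$ such that
$$
\chi_0=1\text{ on }(-\infty,2C_1],\qquad\chi_0=0\text{ on }[B-1,\infty),\qquad|t\chi_0'(t)|\le\delta/C_2.
$$
Set $R=4B$, and take $\gamma$ and $J$ from Lemma A.2.

By Fubini's theorem, we can fix the random choices so that the closed set $G$ of good points in the support of $\mu$ has $\mu(G)\ge1-e^{-m^{1/5}}$. Put $G_0=G$ and $G_j=\varphi_j(G_{j-1})$.

### B.1 Confining each rotation

We construct smooth diffeomorphisms $\tilde\varphi_j$ of $\mathbb R^m$ with the following properties.

1. The map $\tilde\varphi_j$ is $e^\delta$-bi-Lipschitz.
2. It equals $\varphi_j$ within distance $Ts_j$ of $G_{j-1}$.
3. It is the identity at distance at least $BTs_j$ from $G_{j-1}$.
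4. It moves every point by at most $CBTs_j$.

Work in the coordinates given by the similarity $A_j$, and let $d_0$ be the distance to $A_j(G_{j-1})$. On that set, $|z|+|\psi|\le T$. Therefore, everywhere,
$$
|z|+|\psi|\le T+2d_0,\qquad|W|\le2(T+2d_0).\tag{11}
$$
By (5), trajectories of $W$ that start in $\{d_0\le T\}$ remain in $\{d_0\le C_1T\}$ until time $\pi/2$.

Mollify $d_0$ to obtain a smooth $1$-Lipschitz function $d$ with $|d-d_0|\le1$, and put $\chi=\chi_0(d/T)$. Let $\tilde\varphi_j$ be the time-$\pi/2$ map of the bounded field $\chi W$, expressed in the original coordinates. Since $\chi=1$ on $\{d_0\le C_1T\}$ and $\chi=0$ on $\{d_0\ge BT\}$, properties 2 and 3 hold. Property 4 follows from (11).

Wherever $\nabla\chi\ne0$, we have $|W|\le Cd$ and $|\nabla\chi|\le\delta/(C_2d)$. Thus $|W||\nabla\chi|\le\delta/4$. By (3), (4), and (11), the symmetric part of $D(\chi W)=\chi DW+W\nabla\chi^\top$ has norm at most
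$$
(1+2B)T\sqrt{2/k}+\delta/4\le\delta/2.
$$
The flow therefore changes distances by a factor of at most $e^{\delta\pi/4}$ in either direction. This proves property 1.

### B.2 The distortion of the composition

Define $\Phi=\tilde\varphi_J\circ\dots\circ\tilde\varphi_1$. Fix any $q=q_0\in\mathbb R^m$, and put
$$
q_j=\tilde\varphi_j(q_{j-1}),\qquad D_j=\frac{\operatorname{dist}(q_{j-1},G_{j-1})}{Ts_j}.
$$
Each $\tilde\varphi_j$ is $2$-bi-Lipschitz and maps $G_{j-1}$ onto $G_j$. Hence
$$
D_{j+1}\ge(R/2)D_j=2BD_j.\tag{12}
$$
The indices with $D_j<1$ thus form an initial segment $1,\dots,n$, possibly empty. For $j\ge n+2$, we have $D_j\ge2B$, so $\tilde\varphi_j$ is the identity near $q_{j-1}$. Step $n+1$, if it exists, contributes a factor of at most $e^\delta$ to the norms of the derivative and its inverse.

It remains to control the first $n$ steps when $n\ge1$. Choose $p\in G$ with $|q_{n-1}-p_{n-1}|<Ts_n$. Applying the inverse maps gives, for $j\le n$,
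$$
|q_{j-1}-p_{j-1}|<2^{n-j}Ts_n\le2^{j-n}Ts_j.
$$
In particular, $\tilde\varphi_j=\varphi_j$ near $q_{j-1}$. By Lemma A.1(c), the matrix $\Delta_j=D\varphi_j(q_{j-1})-D\varphi_j(p_{j-1})$ has norm at most $C2^{j-n}k^{-1/4}$.

Let $\Pi_j$ be the derivative products of the good point $p$. The derivative of the first $n$ steps at $q$ equals
$$
\Pi_n\,(I+\Pi_n^{-1}\Delta_n\Pi_{n-1})\cdots(I+\Pi_1^{-1}\Delta_1\Pi_0).
$$
Since $\sum_j\|\Pi_j^{-1}\Delta_j\Pi_{j-1}\|=O(k^{-1/4})$, this matrix and its inverse have norm at most $e^{3\delta}$.

Altogether, $\|D\Phi(q)\|$ and $\|D\Phi(q)^{-1}\|$ are at most $e^{4\delta}\le L$ at every $q$. As $\Phi$ is a diffeomorphism of $\mathbb R^m$, it is $L$-bi-Lipschitz.

### B.3 The remaining claims

For $p\in G$, we have $\Phi(p)=p_J$. Lemma A.1(a) and $R\ge4$ give
$$
|\Phi_1(p)|\le Ts_J=k^{1/8}R^{1-\lfloor\gamma k\rfloor}\le e^{-\gamma m}.
$$
By property 4, the total displacement is at most $CBT$. By property 3 and (12), $\Phi$ fixes every point farther than $BT$ from $G$. Both quantities are $o(\sqrt m)$. This proves the theorem with $c_L=\gamma$, except for the dependence on $L\ge2$.

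For that claim, let $\gamma_2$ be the constant obtained for $L=2$, and put $w_0=e^{-\gamma_2m}$ and $t=\lfloor\log_2L\rfloor$. Apply the construction for $L=2$ in $t$ stages. After stage $i$, condition the image measure on $|z|\le w_0^i$. For the next stage, dilate this measure by $w_0^{-i}$, apply the construction, and undo the dilation.

The composition is $2^t$-bi-Lipschitz. It maps all but $te^{-m^{1/5}}\le e^{-m^{1/6}}$ of the mass into $|z|\le w_0^t$. The displacements of the stages decrease geometrically and sum to $O(T)$. Each stage therefore also fixes all points farther than $O(T)$ from the original support. We may thus take $c_L=t\gamma_2\ge(\gamma_2/2)\log_2L$. ∎
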